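# The State Complexity of Large-Margin Classifiers with Rational Kernels

Claude

*Autonomous unpublished manuscript*

A support vector machine trained with a rational kernel is a weighted automaton. This paper asks how many states that automaton needs if it only has to keep its decisions on $m$ points separated with margin $\gamma$. Up to factors polynomial in $\log m$ and in the length of the features, the worst-case answer is $\sqrt m/\gamma$ for tries, $1/\gamma$ for non-deterministic automata, and
$$2^{\,g+\sqrt{g^2+\log_2 m}},\qquad g=\log_2(1/\gamma),$$
for deterministic automata. At a fixed margin, determinism therefore costs $2^{(1+o(1))\sqrt{\log_2 m}}$ states. The upper bound comes from a randomized determinization algorithm that applies to every acyclic weighted automaton. The matching lower bound already holds for the bag-of-words kernel.

## 1. Introduction

The sequence kernels used for text, speech and biological data are rational kernels [9]: their features are strings, and the feature values are computed by a weighted transducer. The weight vector of a support vector machine (SVM) is then a weighted automaton. Allauzen, Cortes and Mohri [2] built a training algorithm on this fact and compared three representations of the weight vector: a non-deterministic automaton, a trie, and a minimal deterministic automaton. Deterministic representations are attractive because a feature is looked up by following a single path. However, they grow with the data. In the 7-gram experiment of [2], the minimal automaton has 727,743 transitions.

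Minimization preserves every weight, whereas a classifier only has to preserve the signs of certain sums of weights, and a large margin leaves room for error in those sums. How many states does a margin require, and how does the answer depend on the representation?

This paper answers the question for all three representations (Table 1). The deterministic case has an intermediate growth rate. At a fixed margin, the number of states is smaller than every power of $m$ and larger than every power of $\log m$.

**Table 1.** Worst-case number of states needed to classify $m$ sequences with margin $\gamma$, for $m^{-1/2}\le\gamma\le1/8$ and features of length at most $\log m$. Each entry is tight up to a power of $\log m$. Logarithms are in base 2, and $g=\log(1/\gamma)$.

| Representation | Number of states |
|---|---|
| trie | $\sqrt m/\gamma$ |
| deterministic automaton | $2^{g+\sqrt{g^2+\log m}}$ |
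| non-deterministic automaton | $1/\gamma$ |

Earlier work on approximate determinization [3] and approximate minimization [5] controls the error on every string or in norm. We control it on feature vectors. This is what makes small automata possible, since deterministic approximation in norm can require exponentially many states (Section 4.1).

The closest results are in randomized dimension reduction. Random projections preserve margins [4]. CountSketch [7] and feature hashing [19] preserve an inner product to accuracy $\varepsilon$, with failure probability $\delta$, using $O(1/(\varepsilon^2\delta))$ buckets. Recursive sketches [1] and random tensor trains [16, 6] give such maps a structure close to that of an automaton. In [1], the second-moment analysis of hashing gives a size linear in $1/\delta$, hence in $m$. The high-probability constructions have several non-zero entries per column, which corresponds to non-determinism, and their dimension is quadratic in $1/\varepsilon$.

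We obtain $m^{o(1)}$ states with deterministic automata, and a linear dependence on $1/\varepsilon$ with non-deterministic ones. We know of no earlier bound of either kind, and of no earlier lower bound of the form given in Table 1 for deterministic automata.

Several ingredients are borrowed. Keeping the dominant directions and randomizing the others is the principle of Hutch++ [14], where it also turns $1/\varepsilon^2$ into $1/\varepsilon$. Randomized truncation of tensor networks is studied in [10, 12]. The upper bound for tries is a routine variant of $\ell_2$ sampling [8]. The deterministic lower bound adapts the multicollisions that Joux [13] constructed for iterated hash functions.

Section 2 fixes the notation. Section 3 describes and analyzes the compression algorithms, and Section 4 proves the lower bounds.

## 2. Preliminaries

### 2.1. *Weighted automata*

A *series* is a function $f\colon\Sigma^*\to\mathbb R$, where $\Sigma$ is a finite alphabet. The empty string is denoted by $\lambda$. We write $\langle f,f'\rangle=\sum_z f(z)f'(z)$ when one of the two series has finite support, and $\|f\|^2=\langle f,f\rangle$. For a finite set $A$ of strings, $1_A$ is its indicator and $f(A)=\langle f,1_A\rangle$.

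Our weighted automata have real initial, transition and final weights. They have no empty transitions, since removing these does not add states. We identify an automaton with the series it computes. An automaton is *deterministic* if it has one initial state and at most one transition for each state and letter. A *trie* is a deterministic automaton whose graph is a tree.

We measure size by the number of states. Over a fixed alphabet, the number of transitions is at most linear in it for deterministic automata and at most quadratic in general.

### 2.2. *Rational kernels and margins*

As in [2], the kernel is given by a transducer $\mathbf T\circ\mathbf T^{-1}$. Thus $K(x,x')=\langle\Phi_x,\Phi_{x'}\rangle$, where $\Phi_x(z)=\mathbf T(x,z)$, and each $\Phi_x$ is assumed to have finite support. The input may also be a *lattice*, that is, a weighted finite set of sequences, in which case $\Phi$ is extended linearly.

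For the *$n$-gram kernel*, $\Phi_x(z)$ counts the occurrences in $x$ of the string $z$ of length $n$. For the *bag-of-words kernel*, the input has the form $z_1\#z_2\#\cdots z_l\#$, where $\#$ is a separator, and $\Phi_x(z)$ counts the indices $i$ with $z_i=z$.

The SVM solution is a series $W=\sum_i\alpha_iy_i\Phi_{x_i}$, denoted by $\mathbf W'$ in [2]. The score of an input $x$ is $\langle W,\Phi_x\rangle$. A sample $(x_i,y_i)_{i\le m}$ with labels $y_i=\pm1$ has *margin* $\gamma$ if some $W$ satisfies
$$y_i\langle W,\Phi_{x_i}\rangle\ \ge\ \gamma\,\|W\|\max_j\|\Phi_{x_j}\|\ >\ 0\qquad\text{for all } i.$$
An automaton $B$ is *consistent* with the sample if $y_i\langle B,\Phi_{x_i}\rangle>0$ for all $i$.

For $m\ge1$, $0<\gamma\le1$ and $g=\log(1/\gamma)$, define
$$\Delta(m,\gamma)=2^{\,g+\sqrt{g^2+\log m}}.$$
This quantity increases with $m$ and satisfies
$$\log\Delta\cdot\log(\gamma^2\Delta)=\log m. \tag{1}$$
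The exponent is 2-Lipschitz in $g$, and it drops by at most $\sqrt2$ when $m$ is divided by 4. Hence, for $m\ge4$ and $1\le\nu\le1/\gamma$,
$$\Delta(m/4,\nu\gamma)\ \ge\ \Delta(m,\gamma)/(4\nu^2). \tag{2}$$

### 2.3. *Classical inequalities*

We use the inequalities of Hoeffding and Bernstein, the maximal inequality for non-negative supermartingales, and the following three results.

**Bonami's inequality** [15, Chapter 9]. If $P$ is a polynomial of degree at most 2 in independent uniform signs and $p\ge1$ is an integer, then $\mathbb E P^{2p}\le(2p-1)^{2p}(\mathbb EP^2)^p$.

**The Hanson–Wright inequality** [17]. There is an absolute constant $C$ such that, for every symmetric matrix $A$, standard Gaussian vector $\zeta$ and $x>0$,
$$\Pr\big[\,|\zeta^\top A\zeta-\operatorname{tr}A|>C(\|A\|_F\sqrt x+\|A\|_{\rm op}\,x)\big]\le2e^{-x}.$$

**Warren's bound** [18, 11]. A list of $M$ polynomials of degree at most $D\ge1$ in $n$ real variables takes at most $(8eDM)^n$ sign vectors in $\{-,0,+\}^M$.

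## 3. Compression Algorithms

The main result of this section applies to any series of finite support. Its constants are absolute, so the bounds depend neither on the alphabet nor on the size of an automaton for $W$.

**Theorem 1.** *Let $W$ be supported on strings of length at most $k$, where $k\ge1$. Let $\Phi_1,\dots,\Phi_m$ have finite support, with $m\ge2$, and let $0<\varepsilon<1$. The inequalities*
$$|\langle B,\Phi_i\rangle-\langle W,\Phi_i\rangle|\le\varepsilon\|W\|\,\|\Phi_i\|,\qquad i=1,\dots,m, \tag{3}$$
*can be satisfied by each of the following:*

*(a) a deterministic automaton $B$ with $O(k^3\Delta\log^3\Delta)$ states, where $\Delta=\Delta(m,\varepsilon)$;*

*(b) an automaton $B$ with $O(k^2\sqrt L/\varepsilon+k^3L)$ states, where $L=\log(km)$;*

*(c) a trie $B$ with $O\big(k(\sqrt m/\varepsilon+1/\varepsilon^2)\log m\big)$ states.*

*In (a) and (b), $B$ can be drawn at random without knowledge of the $\Phi_i$, so that each inequality in (3) fails with probability at most $1/(2m)$. In (a), given any acyclic automaton for $W$, this takes an expected number of arithmetic operations polynomial in its size, $k$, $|\Sigma|$ and $\Delta$.*

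For a sample with margin $\gamma$, the choice $\varepsilon=\gamma/2$ gives a consistent automaton, and hence the upper bounds of Table 1. The theorem does not assume separability, so it also applies to soft-margin solutions. In (a) and (b), the guarantee extends to test points.

The following informal calculation explains $\Delta$. Merging prefixes at random into $r$ states typically produces a squared error of $1/r$. Two prefixes that matter to a given input collide with probability $1/r$, and each such collision can double the squared error. Among $m$ inputs, one may suffer $j=\log m/\log r$ successive collisions. Setting $2^j/r=\varepsilon^2$ gives (1).

### 3.1. *A layer-by-layer construction*

Let $X=(X_u)_{u\in I}$ be a finite family of finitely supported series. We view it as a matrix with rows $X_u$, and use the Frobenius inner product and norm. Its *derivative* $\partial X$ is the family indexed by $I\times\Sigma$ with $(\partial X)_{(u,a)}(z)=X_u(az)$. Then
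$$\langle X,Y\rangle=\sum_uX_u(\lambda)Y_u(\lambda)+\langle\partial X,\partial Y\rangle, \tag{4}$$
and in particular $\|\partial X\|\le\|X\|$.

Parts (a) and (b) both use the algorithm of Figure 1. They differ in the matrices $S_t$.

> **Compress**$(W,k)$
> 1. Let $Q_0=\{q_0\}$, give $q_0$ initial weight 1, and let $W_0=(W)$.
> 2. For $t=1,\dots,k$:
>    - given $\partial W_{t-1}$, draw a matrix $S_t$ with columns indexed by $Q_{t-1}\times\Sigma$ and rows indexed by a set $Q_t$ of new states;
>    - for each non-zero entry $S_t[q',(q,a)]$, add a transition from $q$ to $q'$ with label $a$ and that weight;
>    - let $W_t=S_t\,\partial W_{t-1}$.
> 3. For $0\le t\le k$, give each $q\in Q_t$ the final weight $W_{t,q}(\lambda)$.
> 4. Return the resulting automaton $B$.

**Fig. 1.** Compression of a weight vector.

**Lemma 2.** *Given $\Phi$, let $X_0=(\Phi)$ and $X_t=S_t\,\partial X_{t-1}$. Then*
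$$\langle B,\Phi\rangle-\langle W,\Phi\rangle=\sum_{t=1}^kE_t,\qquad\text{where } E_t=\langle W_t,X_t\rangle-\langle\partial W_{t-1},\partial X_{t-1}\rangle .$$

**Proof.** For $q\in Q_t$, let $\beta_q(u)$ be the total weight of the paths from $q_0$ to $q$ labeled with $u$. By induction, $X_{t,q}(z)=\sum_{|u|=t}\beta_q(u)\Phi(uz)$. Therefore, by (4),
$$\sum_{|u|=t}B(u)\Phi(u)=\sum_{q\in Q_t}W_{t,q}(\lambda)X_{t,q}(\lambda)=\langle W_t,X_t\rangle-\langle\partial W_t,\partial X_t\rangle .$$
Sum over $0\le t\le k$ and use $\partial W_k=0$. □

### 3.2. *Deterministic automata*

Fix an integer $r\ge1$. Given a family $V$, call an index $u$ *heavy* if $\|V_u\|^2>\|V\|^2/r$, and *light* otherwise. There are fewer than $r$ heavy indices.

The *merging matrix* $S$ of $V$ has one row for each heavy index and $r$ further rows, called buckets. A heavy column has an entry 1 in its own row. A light column $u$ has an entry $\sigma_u\in\{\pm1\}$ in bucket $h(u)$, where all the $\sigma_u$ and $h(u)$ are independent and uniform. All other entries are zero.

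The next lemma shows that merging barely increases the moments of the squared norm up to order about $\log r$. The base 2 in its bound determines the constant in the exponent of $\Delta$.

**Lemma 3.** *For every fixed family $X$ with the same index set as $V$ and every integer $p\ge1$,*
$$\mathbb E\|SX\|^2=\|X\|^2\qquad\text{and}\qquad\mathbb E\|SX\|^{2p}\le\exp(2^{p+1}/r)\,\|X\|^{2p}.$$

**Proof.** Assume $\|X\|=1$. Number the light indices $1,\dots,n$ and reveal their signs and buckets in this order. Let $Z_b^i=\sum_{u\le i,\,h(u)=b}\sigma_uX_u$, and let
$$M_i=\sum_{b=1}^r\|Z^i_b\|^2+\sum_{u=i+1}^n\|X_u\|^2+\sum_{u\text{ heavy}}\|X_u\|^2 .$$
Then $M_0=1$, $M_n=\|SX\|^2$, and $M_i=M_{i-1}+\sigma_i\xi_i$ with $\xi_i=2\langle X_i,Z^{i-1}_{h(i)}\rangle$. In particular, $\mathbb EM_i=1$.

Write $\mathbb E'$ for the expectation given the first $i-1$ choices. We have
$$|\xi_i|\le\|X_i\|^2+\|Z^{i-1}_{h(i)}\|^2\le M_{i-1},\qquad\mathbb E'\xi_i^2\le\frac4r\|X_i\|^2M_{i-1}.$$
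In the binomial expansion of $M_i^p$, the odd powers of $\sigma_i$ have mean zero, and the even binomial coefficients sum to $2^{p-1}$. Hence
$$\mathbb E'M_i^p\le M_{i-1}^p+\frac{2^{p+1}}r\|X_i\|^2M_{i-1}^{p-1}.$$
Since $\mathbb EM_{i-1}^p\ge1$, we have $\mathbb EM_{i-1}^{p-1}\le(\mathbb EM_{i-1}^p)^{1-1/p}\le\mathbb EM_{i-1}^p$. It follows that
$$\mathbb EM_n^p\le\prod_{i=1}^n\Big(1+\frac{2^{p+1}}r\|X_i\|^2\Big)\le\exp(2^{p+1}/r).\qquad\square$$

**Lemma 4.** *Under the same assumptions,*
$$\mathbb E\big(\langle SV,SX\rangle-\langle V,X\rangle\big)^{2p}\le\big(8p^3\|V\|^2\|X\|^2/r\big)^p .$$

**Proof.** Assume $\|V\|=\|X\|=1$. All sums below range over light indices. The difference equals
$$\sum_{u\ne v}\sigma_u\sigma_v\,1_{h(u)=h(v)}\langle V_u,X_v\rangle .$$
Given $h$, its second moment is at most
$$2\sum_{u\ne v}1_{h(u)=h(v)}\|V_u\|^2\|X_v\|^2=\frac2r\sum_v\|X_v\|^2\Lambda_v,\qquad\Lambda_v=\sum_{u\ne v}r\|V_u\|^2\,1_{h(u)=h(v)} .$$

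Given $h(v)$, the variable $\Lambda_v$ is a sum of independent variables in $[0,1]$ whose means add up to at most 1. Expand $\Lambda_v^p$ and group the terms according to which of the $p$ indices coincide. Each partition of $\{1,\dots,p\}$ contributes at most 1 to the expectation, so $\mathbb E\Lambda_v^p\le p^p$.

By convexity, $\mathbb E(\sum_v\|X_v\|^2\Lambda_v)^p\le p^p$ as well. Applying Bonami's inequality given $h$, and then averaging over $h$, yields the bound $(2p)^{2p}(2/r)^pp^p$. □

**Proof of Theorem 1(a).** Assume $\|W\|=1$ and fix $\Phi$ with $\|\Phi\|=1$. Set
$$p=\lceil\log\Delta\rceil,\qquad r=\lceil128\,k^2p^3\Delta\rceil,$$
and let $S_t$ be the merging matrix of $\partial W_{t-1}$. Each column has one non-zero entry, so $B$ is deterministic. It has at most $1+2rk$ states.

By Lemma 3, $\|W_t\|^2$ is a non-negative supermartingale. The event $G$ that $\|W_t\|^2\le2$ for all $t$ therefore has probability at least $1/2$. It does not depend on $\Phi$, and we repeat the algorithm until it occurs.

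Consider one unconditioned run. Since $2^{p+1}\le4\Delta$, Lemma 3 gives $\mathbb E\|X_t\|^{2p}\le\exp(4k\Delta/r)\le2$. Applying Lemma 4 given the first $t-1$ layers, we obtain
$$\mathbb E[E_t^{2p}1_G]\le\mathbb E\big[E_t^{2p}\,1_{\|W_{t-1}\|^2\le2}\big]\le2(16p^3/r)^p .$$
By Minkowski's inequality,
$$\mathbb E\Big[\Big(\sum_tE_t\Big)^{2p}\,\Big|\,G\Big]\le4(16k^2p^3/r)^p\le4(8\Delta)^{-p}\le\tfrac12\Delta^{-p}.$$
By Lemma 2 and Markov's inequality, the error exceeds $\varepsilon$ with probability at most $\frac12(\varepsilon^2\Delta)^{-p}$. By (1), this is at most $1/(2m)$. A union bound gives (3).

For the running time, let $\mathbf A$ be an acyclic automaton for $W$. Every row of every $W_t$ is a linear combination of the series computed from the states of $\mathbf A$, and we store its coefficients. Derivatives are obtained by multiplying by the transition matrices of $\mathbf A$. Norms are obtained from the Gram matrix of those series, which one backward pass over pairs of states computes. The expected number of runs is at most 2. □

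### 3.3. *Non-deterministic automata*

Without determinism, we can protect the leading singular directions of $V$ instead of its largest rows. This gains a second factor of $\sqrt r$.

**Proof of Theorem 1(b).** Let $V=\partial W_{t-1}$ have $n$ rows. Let the rows of $P$ be orthonormal eigenvectors of $VV^\top$ for its $\min(r,n)$ largest eigenvalues, and let $\Pi=I-P^\top P$. Then
$$\|\Pi V\|_{\rm op}\le\|V\|/\sqrt r. \tag{5}$$
The matrix $S_t$ consists of the rows of $P$ and the $r$ rows $\zeta_i^\top\Pi/\sqrt r$, where the $\zeta_i$ are independent standard Gaussian vectors. For fixed families $X$ and $Y$,
$$\langle S_tY,S_tX\rangle-\langle Y,X\rangle=\frac1r\sum_{i=1}^r(\zeta_i^\top A\zeta_i-\operatorname{tr}A),$$
where $A$ is the symmetric part of $\Pi YX^\top\Pi$. In particular, $\|A\|_F\le\|\Pi Y\|_{\rm op}\|X\|$.

Let $x=\ln(12km)$, assume $r\ge x$, and set $\theta=2C\sqrt{x/r}$. Apply the Hanson–Wright inequality to the block-diagonal matrix with $r$ blocks $A/r$. With probability at least $1-1/(6km)$,
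$$|\langle S_tY,S_tX\rangle-\langle Y,X\rangle|\le\theta\,\|\Pi Y\|_{\rm op}\|X\|. \tag{6}$$

Assume $\|W\|=\|\Phi\|=1$. At each layer, given the earlier ones, apply (6) to the pairs $(V,V)$, $(\partial X_{t-1},\partial X_{t-1})$ and $(V,\partial X_{t-1})$. All $3k$ inequalities hold with probability at least $1-1/(2m)$.

If $\theta\le1/k$, the first two pairs give $\|W_t\|^2,\|X_t\|^2\le(1+1/k)^k\le e$. The third pair and (5) then give $|E_t|\le e\theta/\sqrt r=2eC\sqrt x/r$. By Lemma 2, some $r=O(k\sqrt x/\varepsilon+k^2x)$ suffices. There are at most $1+2rk$ states. □

### 3.4. *Tries*

**Proof of Theorem 1(c).** Assume $\|W\|=\|\Phi_i\|=1$. Let $\psi(z)=\max_i|\Phi_i(z)|$, so that $\|\psi\|^2\le m$, and let $\tau=3\ln(8m)$. Keep each string $z$ in the support of $W$ independently with probability
$$p_z=\min\big\{1,\ \tau\big(W(z)^2/\varepsilon^2+|W(z)|\psi(z)/\varepsilon\big)\big\},$$
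and give it the weight $W(z)/p_z$.

The error on $\Phi_i$ is a sum of independent centered variables, each bounded by $\varepsilon/\tau$, with total variance at most $\varepsilon^2/\tau$. By Bernstein's inequality, it exceeds $\varepsilon$ in absolute value with probability at most $2e^{-3\tau/8}\le1/(4m)$.

By the Cauchy–Schwarz inequality, the expected number of strings kept is at most $\tau(1/\varepsilon^2+\sqrt m/\varepsilon)$. With probability at least $1/4$, at most twice this number is kept and (3) holds. Each string adds at most $k$ states to the trie. □

## 4. Lower Bounds

This section shows that the bounds of Theorem 1 remain nearly optimal when only the signs of the scores have to be preserved. The automaton may have cycles and arbitrary real weights, and it may be chosen with full knowledge of the sample.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $m^{-1/2}\le\gamma\le1/8$, and consider the bag-of-words kernel over $\{0,1,\#\}$. For each statement below, there is a sample of at most $m$ sequences, with margin $\gamma$ and features of length at most $\log m$, for which it holds.*

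*(a) Every consistent deterministic automaton has at least $c\,\Delta(m,\gamma)/\log^3m$ states.*

*(b) Every consistent automaton has at least $c/(\gamma\sqrt{\log m})$ states.*

*(c) Every consistent trie has at least $c\sqrt m/\gamma$ states.*

*The same statements hold for an $n$-gram kernel on lattices over two letters, with $n\le\log m$.*

For $n$-grams of single sequences, neighboring features overlap, and our deterministic bound is weaker.

**Theorem 6.** *Let $m^{-1/2}\le\gamma\le1/(36\sqrt{\log m})$. For $n$-gram kernels on sequences over four letters, with $n\le1+\log m$, there are samples of size at most $m$ and margin $\gamma$ for which (a), (b) and (c) hold with the respective bounds*
$$\frac{c\,\Delta(\sqrt m,\gamma)}{\log^4m},\qquad\frac c{\gamma\log m},\qquad\frac{c\sqrt m}{\gamma\sqrt{\log m}}.$$

When $1/\gamma$ is polylogarithmic in $m$, the deterministic complexity in Theorem 6 is therefore still $2^{\Theta(\sqrt{\log m})}$, with a constant between $1/\sqrt2$ and $1$ in the exponent.

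The sequences in both theorems have length polynomial in $m$. Long sequences cannot be avoided in (a) and (c) when the margin is large, because the perceptron algorithm finds a consistent combination of at most $1/\gamma^2$ examples.

We first construct hard sets of integer vectors and then encode them as sequences. Throughout, $k\ge1$, $U=\{0,1\}^k$ and $N=2^k$. Let $\mathcal A(r)$ be the set of functions on $U$ computed by automata with at most $r$ states. For $s\in\{1,2\}$, let $\mathcal D_s(r)$ be the subset computed with at most $s$ initial states and at most one transition for each state and letter. The case $s=2$ is needed only for Theorem 6.

### 4.1. *A direction far from all small automata*

**Lemma 7.** *There is an absolute constant $c_0\ge1$ such that the following holds for $1\le r\le N$. Fix at most $N^2$ polynomials of degree at most 2 in the values $(f(u))_{u\in U}$ and in one further real variable. They take at most $2^{c_0rk}$ sign vectors as $f$ ranges over $\mathcal D_s(r)$, and at most $2^{c_0r^2k}$ as $f$ ranges over $\mathcal A(r)$.*

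**Proof.** Represent missing transitions by zero weights. For $\mathcal D_s(r)$, there are at most $r^{2r+2}\le2^{4rk}$ choices of transition graph and initial states, each with at most $5r$ weights. For $\mathcal A(r)$, there is one graph with at most $4r^2$ weights. Each $f(u)$ is a polynomial of degree at most $k+2$ in the weights. Warren's bound gives a factor $2^{O(k)}$ per variable. □

**Lemma 8.** *There is an absolute constant $c_1$ such that, for $1\le r\le N$, some $w\in\{\pm1\}^U$ satisfies*
$$\langle f,w\rangle\le c_1k\sqrt r\,\|f\|\qquad\text{for all } f\in\mathcal D_s(r).$$

**Proof.** By Lemma 7, there are at most $2\cdot2^{c_0rk}$ sets of the form $\{f>\theta\}$ or $\{f<\theta\}$. By Hoeffding's inequality and a union bound, some $w$ satisfies $|w(A)|\le\sqrt{H|A|}$ for all these sets $A$, with $H=O(rk)$.

Let $f_1\ge f_2\ge\cdots$ be the positive values of $f$, listed with multiplicity. The positive part of $f$ is $\int_0^\infty1_{\{f>\theta\}}\,d\theta$. Its inner product with $w$ is thus at most
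$$\sqrt H\sum_if_i\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt H\sum_i\frac{f_i}{\sqrt i}\le\sqrt{H(1+\ln N)}\,\|f\|$$
in absolute value. The negative part is treated in the same way. □

In particular, approximating a series on $U$ within half its norm can require $\Omega(2^k/k^2)$ deterministic states.

### 4.2. *Weighted multicollisions*

Let $k=dj$. A *box* is a set $A=A_1A_2\cdots A_j\subseteq U$, where each $A_i\subseteq\{0,1\}^d$ has one or two elements. There are at most $N^2$ boxes.

In a *random box*, the $A_i$ are independent. Each is $\{u\}$ or $\{u,u'\}$ with probability $1/2$, where $u$ and $u'$ are independent, uniform, and possibly equal.

For a function with random signs, $f(A)^2$ is typically $|A|\,\|f\|^2/N$. The next lemma shows that every small deterministic automaton exceeds this value by an exponential factor on many boxes.

**Lemma 9.** *Suppose $2^d\ge350j^3r^s$. For every $f\in\mathcal D_s(r)$, with probability at least $2^{-(d+1)j}$, a random box satisfies*
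$$f(A)^2\ge2^{j-1}|A|\,\|f\|^2/N. \tag{7}$$

**Proof.** Fix an automaton for $f$. Call a function $\rho$ on $\{0,1\}^{di}$ *admissible* if it is a linear combination of the functions computed from at most $s$ states. Let $\mu(\rho)$ be the average of $\rho^2$. For $i\ge1$, $u\in\{0,1\}^d$ and non-empty $F\subseteq\{0,1\}^d$, define
$$\rho_u(z)=\rho(uz),\qquad\rho_F=|F|^{-1/2}\sum_{u\in F}\rho_u .$$
If $\rho$ is admissible, then so is each $\rho_u$. The average of $\mu(\rho_u)$ over $u$ is $\mu(\rho)$.

Let $\rho$ be admissible and let $F$ be distributed like $A_1$. We claim that, with probability at least $2^{-d-1}$, the function $\rho_F$ is admissible and
$$\mu(\rho_F)\ge2\Big(1-\frac1{2j}\Big)\mu(\rho). \tag{8}$$

If some $u$ has $\mu(\rho_u)\ge2\mu(\rho)$, the event $F=\{u\}$ proves the claim.

Otherwise $\mu(\rho)>0$. Let $\eta=1/(4j)$, and call $u$ *good* if $\mu(\rho_u)\ge(1-\eta)\mu(\rho)$. The fraction $\phi$ of good strings satisfies $1\le2\phi+(1-\phi)(1-\eta)$, so $\phi\ge1/(5j)$.

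Each $\rho_u$ lies in one of $r^s$ spaces of admissible functions, each of dimension at most 2. Cover each space by at most $7j$ sectors of angle at most $2\pi/(7j)\le1/j$, and assign each good $u$ to one sector containing $\rho_u$. There are at most $\kappa=7jr^s$ sectors. If $u\ne u'$ are good and assigned to the same sector, then $\rho_{\{u,u'\}}$ is admissible and
$$\mu(\rho_{\{u,u'\}})\ge(1-\eta)\big(1+\cos(1/j)\big)\mu(\rho)\ge2(1-\eta)^2\mu(\rho),$$
which implies (8).

The number $n$ of good strings is at least $2^d/(5j)\ge2\kappa$. There are thus at least $n^2/\kappa-n\ge n^2/(2\kappa)$ such ordered pairs. One of them is drawn with probability at least
$$\frac12\cdot\frac{\phi^2}{2\kappa}\ge\frac1{700j^3r^s}\ge2^{-d-1}.$$
This proves the claim.

Start from $\rho=f$, for which $\mu(f)=\|f\|^2/N$, and apply the claim to $A_1,\dots,A_j$ in turn. The last function is the scalar $f(A)/\sqrt{|A|}$. Since $(1-\frac1{2j})^j\ge\frac12$, inequality (7) follows. □

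### 4.3. *Hard sets of vectors*

A finite set $\mathcal V\subset\mathbb Z^U$ has *margin* $\gamma$ if some $w$ satisfies $\langle w,v\rangle\ge\gamma\|w\|\max_{v'\in\mathcal V}\|v'\|>0$ for all $v\in\mathcal V$. A function $f$ is *positive* on $\mathcal V$ if $\langle f,v\rangle>0$ for all $v\in\mathcal V$.

**Lemma 10.** *There is an absolute constant $c>0$ such that the following holds for $m^{-1/2}\le\gamma\le1/4$ and $s\in\{1,2\}$. For each statement below, there are $k\le\log m$ and a set $\mathcal V$ of at most $m$ vectors with margin $\gamma$ such that every $f$ positive on $\mathcal V$ satisfies it.*

*(a) If $f\in\mathcal D_s(r)$, then $r\ge c\,\Delta(m^{1/s},\gamma)/\log^3m$.*

*(b) If $f\in\mathcal A(r)$, then $r\ge c/(\gamma\sqrt{\log m})$.*

*(c) The support of $f$ has at least $\sqrt m/(6\gamma)$ elements.*

**Proof.** Write $\ell=\log m$. We begin with the two simpler parts.

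(c) Let $k=\lfloor\ell\rfloor$, $t=\lfloor\sqrt N/(4\gamma)\rfloor$ and $\mathcal V=\{1_U-t1_{\{u\}}:u\in U\}$. Since $N>m/2$, we have $t\le N/2$. Each $v\in\mathcal V$ satisfies $\langle1_U,v\rangle\ge N/2$ and $\|v\|\le\sqrt N/(2\gamma)$, so $\mathcal V$ has margin $\gamma$.

If $f$ is positive, then $f(U)>tf(u)$ for all $u$. Summing over $u$ gives $f(U)>0$, and hence $\max f>0$. Since $t\max f<f(U)\le|\operatorname{supp}f|\max f$, the support has at least $t+1\ge\sqrt m/(6\gamma)$ elements.

(b) Let $k=\lfloor\log\gamma^{-2}\rfloor$. For every $w\in\{\pm1\}^U$, the set $\{w(u)1_{\{u\}}:u\in U\}$ has margin $\gamma$, and positivity means that $f$ has sign vector $w$. Let $r$ be the largest integer with $c_0r^2k<N$. By Lemma 7, some $w$ is not the sign vector of any $f\in\mathcal A(r)$. As $N>1/(2\gamma^2)$, this proves (b). The same argument gives a lower bound of $1/(2c_0\gamma^2\ell)$ states for $\mathcal D_s$.

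(a) Let $\Delta=\Delta(m^{1/s},\gamma)$. If $\gamma^2\Delta<4$, the bound just obtained suffices. Otherwise, set
$$r=\lfloor c\Delta/\ell^3\rfloor,\qquad j=\lfloor\log(\gamma^2\Delta)\rfloor-1,\qquad d=\lfloor s\log\Delta\rfloor-1,\qquad k=dj .$$
We may assume $r\ge1$, and we construct a set on which no $f\in\mathcal D_s(r)$ is positive.

We have $d,j\ge1$. By (1), $j\le k\le\ell$ and $\Delta^{s(j+1)}\le m$. Moreover, $2^d\ge\Delta^s/4\ge\gamma^{-2}$. For $c\le1/1400$, we also have $2^d\ge350j^3r^s$, and in particular $r\le N$.

By Lemma 9, for each $f\in\mathcal D_s(r)$, the set of boxes satisfying (7) has probability at least $\Delta^{-sj}$. By Lemma 7, at most $2^{c_0rk}$ different sets arise in this way. Draw $M=\lceil c_0rk\Delta^{sj}\rceil$ independent random boxes. The probability that one of these sets is missed is at most $2^{c_0rk}e^{-c_0rk}<1$. We can therefore fix a list of $M$ boxes that contains a solution of (7) for every $f\in\mathcal D_s(r)$.

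Take $w$ from Lemma 8. Let $\mathcal V$ consist of the vectors
$$w\pm t_A1_A,\qquad t_A=\Big\lfloor\frac1{4\gamma}\sqrt{N/|A|}\Big\rfloor\ \ge\ \frac1{8\gamma}\sqrt{N/|A|},$$
for $A$ in the list. For $c\le1/(4c_0)$, their number is at most
$$2M\le4c_0r\ell\Delta^{sj}\le\Delta^{sj+1}\le m.$$

Each $v\in\mathcal V$ has norm at most $\sqrt N+\sqrt N/(4\gamma)\le\sqrt N/(2\gamma)$. Since $N\ge2^{d+j-1}\ge2^{j-1}\gamma^{-2}$, we have $|A|\le2^j\le2\gamma^2N$. Thus $t_A|A|\le N/2$ and $\langle w,v\rangle\ge N/2$. Hence $\mathcal V$ has margin $\gamma$.

Suppose that $f\in\mathcal D_s(r)$ is positive on $\mathcal V$. Then $f\ne0$, and $t_A|f(A)|<\langle f,w\rangle$ for every listed box. For a listed box satisfying (7), this gives
$$\frac{2^{j-1}}{64\gamma^2}\|f\|^2\le t_A^2f(A)^2<\langle f,w\rangle^2\le c_1^2k^2r\|f\|^2\le c_1^2c\,\Delta\|f\|^2 .$$
Since $2^j\ge\gamma^2\Delta/4$, the left side is at least $\Delta\|f\|^2/512$. This is a contradiction for $c\le1/(512c_1^2)$. □

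### 4.4. *From vectors to sequences*

**Proof of Theorem 5.** Apply Lemma 10 with size $\lfloor m/2\rfloor$, margin $2\gamma$ and $s=1$. For $v\in\mathbb Z^U$, let the sequence $x(v)$ contain, for each $u$, exactly $|v(u)|$ copies of the word $u0$ if $v(u)>0$, and of the word $u1$ if $v(u)<0$. The sample consists of $(x(v),+1)$ and $(x(-v),-1)$ for $v\in\mathcal V$.

Let $w$ witness the margin of $\mathcal V$, and set $W(u0)=w(u)$ and $W(u1)=-w(u)$. Then
$$\langle W,\Phi_{x(v)}\rangle=\langle w,v\rangle,\qquad\|W\|=\sqrt2\,\|w\|,\qquad\|\Phi_{x(v)}\|=\|v\|,$$
so the sample has margin $\gamma$.

Let $B$ be consistent, and define $f(u)=B(u0)-B(u1)$. Then $\langle f,v\rangle=\langle B,\Phi_{x(v)}-\Phi_{x(-v)}\rangle>0$ on $\mathcal V$. An automaton for $f$ is obtained from $B$ by changing only the final weights. If $B$ is a trie, the support of $f$ is no larger than the number of states of $B$. The three bounds follow from Lemma 10 and (2).

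For lattices, take $n=k+1$ and replace $x(v)$ by its weighted set of words. The feature vectors are unchanged. □

**Proof of Theorem 6.** Apply Lemma 10 with size $\lfloor m/2\rfloor$, margin $\gamma'=9\gamma\sqrt{\log m}$ and $s=2$. Multiply all vectors by $kN$. This preserves margin and positivity, and ensures $\|v\|\ge kN$.

Let $n=k+2$ and add two *marker* letters $\mathtt a,\mathtt b$. Define the gadgets
$$G_+(u)=\mathtt au\,\mathtt au\,\mathtt bu\,\mathtt bu,\qquad G_-(u)=\mathtt au\,\mathtt bu\,\mathtt au\,\mathtt bu .$$
To form $x(v)$, go through $U$ in a fixed order, write $|v(u)|$ copies of $G_+(u)$ or $G_-(u)$ according to the sign of $v(u)$, and end with $\mathtt a$. The sample again consists of $(x(v),+1)$ and $(x(-v),-1)$.

Every $n$-gram of $x(v)$ contains one or two markers. The sequences $x(v)$ and $x(-v)$ differ by exchanging the second and third markers of each gadget. Both of these have $u$ on each side, so the $n$-grams with one marker have the same counts in the two sequences.

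Together with the $\mathtt a$ that follows it, $G_+(u)$ contributes each of $\mathtt au\mathtt a$, $\mathtt au\mathtt b$, $\mathtt bu\mathtt b$ and $\mathtt bu\mathtt a$ once. Likewise, $G_-(u)$ contributes $\mathtt au\mathtt b$ and $\mathtt bu\mathtt a$ twice each. Thus $\langle B,\Phi_{x(v)}-\Phi_{x(-v)}\rangle=\langle f,v\rangle$, where
$$f(u)=B(\mathtt au\mathtt a)-B(\mathtt au\mathtt b)-B(\mathtt bu\mathtt a)+B(\mathtt bu\mathtt b).$$
If $B$ is consistent, then $f$ is positive on $\mathcal V$. An automaton for $f$ is obtained from $B$ by changing the initial and final weights. If $B$ is deterministic with $r$ states, then $f\in\mathcal D_2(r)$. The support of $f$ is no larger than that of $B$. Lemma 10 and (2) give the three bounds.

It remains to check the margin. Let $w$ witness the margin of $\mathcal V$, and set
$$W(\mathtt au\mathtt a)=W(\mathtt bu\mathtt b)=3w(u),\qquad W(\mathtt au\mathtt b)=W(\mathtt bu\mathtt a)=-w(u).$$
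Then $\langle W,\Phi_{x(\pm v)}\rangle=\pm4\langle w,v\rangle$ and $\|W\|=\sqrt{20}\,\|w\|$. To bound $\|\Phi_{x(\pm v)}\|$, split the occurrences of $n$-grams into three groups.

- Those with two markers contribute a vector of norm at most $\sqrt8\,\|v\|$.
- Those with one marker lying between two copies of the same $u$ determine $u$ and the position of the marker. Each of the $k$ positions accounts for at most $4|v(u)|$ occurrences, so they contribute a norm of at most $4\sqrt k\,\|v\|$.
- The remaining ones lie at the fewer than $N$ places where $u$ changes. They contribute a norm of at most $kN\le\|v\|$.

Hence $\|\Phi_{x(\pm v)}\|\le8\sqrt k\,\|v\|$, and the margin is at least $4\gamma'/(8\sqrt{20k})\ge\gamma'/(9\sqrt k)\ge\gamma$. □

Both proofs use only differences of scores, so the lower bounds also hold for classifiers with an offset.

## 5. Conclusion

We determined the number of states that a large-margin classifier needs in each of the three representations considered in [2], up to factors polynomial in $\log m$ and in the feature length. For deterministic automata, both bounds rest on the same fact: a collision among $r$ states has probability about $1/r$ and can double the squared error.

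The results are asymptotic. We have not optimized the polynomial factors, and we make no claim about savings at the sample sizes used in [2]. The constant in the exponent is sharp for the bag-of-words kernel and for $n$-gram kernels on lattices. For $n$-gram kernels on single sequences, we have only placed it between $1/\sqrt2$ and $1$.
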